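\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On Achieving Capacity with Iterative Decoders for Product Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider product codes whose column rate $R_1$ and row rate $R_2$ are both
bounded away from $1$, decoded one row or one column at a time. With suitable
constituent codes, and a row decoder which may return partial information, we
show that they achieve the capacity $R_1R_2$ of any binary-input memoryless
symmetric channel, provided one rate is at most half the other, or is the
reciprocal of an integer, or is close enough to $1$ in terms of the capacity.
For the erasure channel with a bounded-distance column decoder, we determine
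the best threshold over all linear row codes when $15/16\le R_2\le R_1$. For
equal rates in this range it is below the Shannon limit. If both decoders may
return partial information, the ratio of the erasure threshold to the Shannon
limit can be made to tend to $1$ as the two redundancies tend to $0$ in any
fixed proportion. These two erasure constructions use alphabets which grow with
the length.
\end{abstract}

\section{Introduction}

Elias \cite{Eli54} showed how to build a long code out of two short ones. Given
linear codes $C_1$ and $C_2$ of length $n$ and rates $R_1$ and $R_2$, the
product code $C_1\otimes C_2$ consists of the $n\times n$ arrays with all
columns in $C_1$ and all rows in $C_2$. Its rate is $R_1R_2$.

Much of the appeal of this construction, in storage and in optical
communication, is that it comes with a decoder: one decodes the rows, then the
columns, and repeats (for soft decisions see \cite{Pyn98}). A basic question is
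whether such a decoder can put the redundancy of both codes to full use, that
is, whether it can succeed on a channel whose capacity is barely above $R_1R_2$.

The known results suggest that it cannot. Schwartz, Siegel and Vardy
\cite{SSV05} considered row and column decoders which correct up to $\alpha n$
erasures and otherwise do nothing. They found that the threshold is $\alpha$,
which the row code attains alone, while the Shannon limit for MDS constituents
is $2\alpha-\alpha^2$. To approach capacity, one has therefore either given all
the factors but one a rate close to $1$ (see \cite{ASS26}, and the remark in
\cite{AEMS12} that this is needed), or left the class of product codes, by
varying the code from row to row \cite{AEMS12} or by changing the underlying
graph \cite{JPN12}. The codes themselves are not the obstacle. Under mild
conditions, products of capacity-achieving codes achieve capacity on the erasure
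channel \cite{PSZ26}, and products of Reed--Muller codes do so on binary-input
memoryless symmetric (BMS) channels \cite{PfiRee25}. Both results, however, use
a decoder for the array as a whole.

In this work we show that iterative decoding can achieve capacity with both
rates bounded away from $1$. Our main result, Corollary~\ref{cor:main}, does so
on every BMS channel of capacity $R_1R_2$, provided that $R_2\le R_1/2$, or
$1/R_2$ is an integer, or $1-R_1\le R_1(1-R_2)(1-R_1R_2)$. Since rows and
columns may be exchanged, this covers more than half of all rate pairs, and an
interval of pairs for every channel. The number of rounds depends on the gap to
capacity, but not on $n$. For example, a product of two codes of rate close to
$1/2$ corrects a fraction $3/4$ of erasures. The row code is specially
constructed, and its decoder returns partial information.

We then study high rates on the erasure channel, over large alphabets. If the
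column decoder is that of \cite{SSV05}, we bound the threshold for every linear
row code, and show that the bound is attained when $15/16\le R_2\le R_1$. For
equal redundancies $\alpha\to0$ the answer is about $1.806\alpha$. If the column
decoder may also return partial information, the threshold rises to
$(2-o(1))\alpha$, and the Shannon limit is likewise approached for any fixed
ratio of the redundancies. We do not determine whether capacity is achieved
exactly at every fixed pair of rates.

Feeding decisions from interleaved outer codes back to an inner trellis is a
classical device \cite{ColHiz93,SPS07}. In a product code all the columns carry
the same code, so the row decoder has to offer all the information columns the
same capacity. We arrange this with Ar{\i}kan's two channel operations
\cite{Ari09}, applied to unequal channels and chained as in the slow
polarization of \c{S}a\c{s}o\u{g}lu and Wang \cite{SasWan13}, which is the
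closest construction known to us. The last result uses spatial coupling
\cite{KRU11} and the potential method of \cite{YJNP14}.

We proceed as follows. Section~\ref{sec:background} fixes the model.
Section~\ref{sec:fixed} achieves capacity at fixed rates.
Section~\ref{sec:aon} treats the column decoder of \cite{SSV05}, which we call
the {\em all-or-nothing case}, and Section~\ref{sec:high} treats the {\em high
rate case}. Section~\ref{sec:conclusion} discusses the results.

\section{Background}
\label{sec:background}

We write $I(W)$ for the capacity of a BMS channel $W$. A log-likelihood ratio
(LLR) $\ell$ for a bit $x$ has {\em type} $W$ if $(-1)^x\ell$ is distributed as
the LLR of the output of $W$ on input $0$. Let $\ell$ and $\ell'$ be independent
LLRs of types $P$ and $S$. If they refer to the same bit, then $\ell+\ell'$ is
an LLR for that bit, whose type is a BMS channel $P\circledast S$. If they refer
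to bits $x$ and $x'$, then $2\tanh^{-1}(\tanh(\ell/2)\tanh(\ell'/2))$ is an LLR
for $x+x'$, whose type is a BMS channel $P\boxtimes S$ (see \cite{RicUrb08}).

We also use the erasure channel over $\mathbb{F}_q$, with erasure probability
$p$ and capacity $1-p$ symbols. Here $\circledast$ multiplies erasure
probabilities and $\boxtimes$ multiplies capacities. In our constructions for
this channel we take $q\ge n$, so that Reed--Solomon codes are available.

The following collects standard facts on information combining \cite{RicUrb08}.

\begin{theorem}
\label{th:combine}
Let $y=1-I(P)$ and $\sigma=I(S)$. Then
$$\Delta=I(P\circledast S)-I(P)=I(S)-I(P\boxtimes S)$$
satisfies
$$\max\{y^2,\,1-\tfrac32I(P)\}\,\sigma\le\Delta\le y\sigma,$$
and $\Delta=y\sigma$ for erasure channels.
\end{theorem}
\begin{proof}
The erasure case is immediate. For BMS channels, the two expressions for
$\Delta$ agree by the chain rule. Let $M_k(P)=E[\tanh^{2k}(\ell/2)]$. Then
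$I(P)=\sum_{k\ge1}a_kM_k(P)$, where the numbers $a_k=1/(2k(2k-1)\ln2)$ sum to
$1$. The moments are non-increasing in $k$, and
$M_k(P\boxtimes S)=M_k(P)M_k(S)$. Using Chebyshev's sum inequality on the left,
$$I(P)\sigma\le I(P\boxtimes S)\le M_1(P)\sigma.$$
It remains to bound $M_1=M_1(P)$. First, $M_1\le I(P)/a_1\le\frac32I(P)$.
Second, $M_k(P)\ge M_1^k$, so $y$ is at most the binary entropy of
$u=(1-\sqrt{M_1})/2$. This is at most $2\sqrt{u(1-u)}=\sqrt{1-M_1}$.
\end{proof}

A {\em round} applies a decoder separately to every row, or separately to every
column, and the two kinds of rounds alternate. The decoder of a row sees the
channel outputs of that row, and one message about each of its symbols from the
column through that symbol. It returns one message per symbol: an LLR, a
decision, or an erasure. Columns are treated in the same way. An erasure decoder
is {\em all-or-nothing} if, for some $t$, it corrects every pattern of at most
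$t$ erasures and does nothing otherwise. As in \cite{SSV05}, {\em almost always}
means with probability tending to $1$ as $n\to\infty$.

\begin{defn}
A pair $(R_1,R_2)$ is {\em attainable} on a channel if for every $\delta>0$
there are a constant $r$ and a sequence of $n\times n$ product codes,
$n\to\infty$, with column rate at least $R_1-\delta$ and row rate at least
$R_2-\delta$, which are almost always decoded in full by $r$ rounds.
\end{defn}

The set of attainable pairs is closed, and Shannon's converse gives
$R_1R_2\le I(W)$. We are interested in equality, with $0<R_1,R_2<1$.

\section{The Fixed Rate Case}
\label{sec:fixed}

In this section $W$ is a BMS channel or an erasure channel, of capacity
$R\in(0,1)$. We think of a parity check as holding some capacity, which it hands
over to the symbols it contains. We first show that every plan for such
transfers is realized by a row code. We then find plans which leave all the
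information symbols equally well off.

\begin{defn}
A {\em schedule} on $b$ positions and $m$ checks is a sequence of
{\em meetings} $(j_\tau,c_\tau)$, $1\le\tau\le T$, each between a position and a
check. Initially position $j$ holds the channel $P_j=W$, and check $c$ holds a
noiseless channel $S_c$. A meeting $(j,c)$ replaces $(P_j,S_c)$ by
$(P_j\circledast S_c,\,P_j\boxtimes S_c)$.
\end{defn}

The same pair may meet many times. We write $y_j=1-I(P_j)$ and
$\sigma_c=I(S_c)$. By Theorem~\ref{th:combine}, a meeting lowers $y_j$ and
$\sigma_c$ by the same amount $\Delta$.

For the columns we need the following result.

\begin{theorem}[Universal polar codes, \cite{SasWan13,HasUrb13}]
\label{th:polar}
Let $0<\rho'<\rho<1$. There is a sequence of binary linear codes of lengths
$n\to\infty$ and rates at least $\rho'$, decodable from LLRs in $O(n\log n)$
operations, whose error probability is $o(1/n)$ for every codeword on each BMS
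channel of capacity at least $\rho$.
\end{theorem}

\begin{theorem}
\label{th:schedule}
If a schedule with $m<b$ ends with $I(P_j)\ge\rho$ for all $j$, where
$0<\rho<1$, then $(\rho,1-m/b)$ is attainable. On a BMS channel the decoding
takes $O(n^2\log n)$ operations. On the erasure channel the column decoder may
be taken to be all-or-nothing.
\end{theorem}
\begin{proof}
Let $g_\tau=2^{T-\tau}$, and let $L$ be a large constant. Take symbols $X(j,h)$,
where $j$ is a position and the {\em height} $h$ is an integer, with $X(j,h)=0$
unless $1\le h\le L$. For every check $c$ and integer $z$ impose
\begin{equation}
\label{eq:check}
\sum_{\tau:\,c_\tau=c}X(j_\tau,z+g_\tau)=0.
\end{equation}
At most $m(L+2^T)$ of these equations are non-trivial. We get a code of length
$bL$ and rate at least $1-(m/b)(1+2^T/L)$. The row code consists of
$\lfloor n/(bL)\rfloor$ copies of it, padded with zeros.

We claim that if the symbols of height below $h$ are known, the row decoder can
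compute an LLR for $X(j,h)$ whose type is the final $P_j$. It applies the
following rules recursively. Here $(j,c)$ is the $\tau$th meeting and
$h'=z+g_\tau$.
\begin{itemize}
\item
At time $0$, the LLR of a symbol is its channel LLR. For the zeros above height
$L$, the decoder simulates the channel.
\item
The LLR of the sum of the terms of \eqref{eq:check} with index below $\tau$ is
formed by the $\boxtimes$ rule. The term of index $\tau'$ contributes its LLR at
time $\tau'-1$.
\item
Given the values of the terms with index above $\tau$, equation
\eqref{eq:check} turns this into an LLR for $X(j,h')$. At time $\tau$ it is
added to the LLR of $X(j,h')$.
\end{itemize}
These rules follow the schedule. The claim thus holds, for every codeword, if no
channel output is used twice and all the values called for are known.

Unrolling the recursion from $X(j,h)$, we reach the channel outputs along paths
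given by meetings $\tau_1>\tau_2>\dots>\tau_{2u}$, $u\ge0$. Such a path ends at
height $h+D$, where
$$D=\sum_{i=1}^{u}\bigl(g_{\tau_{2i}}-g_{\tau_{2i-1}}\bigr).$$
The summands are the maximal runs of ones in the binary expansion of $D$. Hence
$D$ determines the path, and no output is used twice. A value called for at the
next check, reached through $\tau_{2u+1}$, has height
$h+D-g_{\tau_{2u+1}}+g_{\tau'}$ with $\tau'>\tau_{2u+1}$. Since
$D<g_{\tau_{2u+1}}/2$ and $g_{\tau'}\le g_{\tau_{2u+1}}/2$, this height is below
$h$. This proves the claim. The same argument applies to erasures over any
field.

For $h=1,\dots,L$, a row round now computes the LLRs at height $h$, and a column
round decodes the columns at height $h$. Suppose the row decoders are given the
true values below height $h$. The rows have independent noise, so a column at
position $j$ is then seen through the memoryless channel $P_j$. With the code of
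Theorem~\ref{th:polar} it fails with probability $o(1/n)$. On the erasure
channel the same holds for a Reed--Solomon code of rate $\rho'<\rho$, by the
Chernoff bound. The first wrong decision of the actual decoder is one of these
failures, and a union bound over the columns completes the proof.
\end{proof}

Let us start with a case in which there is nothing to balance. For $N=2$, the
recursion below and its limit are those of \cite[Proposition~1]{SasWan13}.

\begin{theorem}
\label{th:integer}
Let $N\ge2$ be an integer and $0<R_1<1$. Then $(R_1,1/N)$ is attainable whenever
$I(W)\ge R_1/N$. The same codes serve for all such BMS channels.
\end{theorem}
\begin{proof}
Take $N$ positions and $N-1$ checks. Each check first meets a position of its
own, which becomes noiseless and leaves $S_c=W$. The remaining position then
meets the checks cyclically, $u$ times each. Its value $y$ always satisfies
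$$y-\sum_c\sigma_c=1-NI(W)\le1-R_1.$$
If $y>1-R_1$ at the end, then each of these meetings multiplied $\sigma_c$ by at
most $1-(1-R_1)^2$. Hence in any case $y\le1-R_1+N(1-(1-R_1)^2)^u$. Let
$u\to\infty$ and use Theorem~\ref{th:schedule}.
\end{proof}

In general there are several information positions, and none may receive more
than its share. After some initial meetings we shall declare $k$ untouched
positions {\em open}, and continue {\em greedily}: an open position with the
largest $y_j$ meets a check with the largest $\sigma_c$. We denote these two
largest values by $y$ and $\sigma$. Both are non-increasing in time. The number
$x$ defined by
\begin{equation}
\label{eq:invariant}
\sum_{j\text{ open}}(y_j-x)=\sum_c\sigma_c
\end{equation}
does not change during the greedy meetings.

\begin{theorem}
\label{th:greedy}
If $x>0$, and $y(1-\sigma)\ge x$ at every greedy meeting, then $y_j\to x$ for
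every open position.
\end{theorem}
\begin{proof}
The open $y_j$ start equal, and hence at least $x$. As $\Delta\le y\sigma$, they
stay at least $x$, so \eqref{eq:invariant} gives $y_j\le x+\sum_c\sigma_c$. As
$\Delta\ge x^2\sigma$, each meeting multiplies $\sum_c\sigma_c$ by at most
$1-x^2/m$.
\end{proof}

Let $I_l$ be the capacity of the $l$-fold combination
$W\circledast\dots\circledast W$, with $I_0=0$. By Theorem~\ref{th:combine},
$I_l$ is strictly increasing. Define
$$\Lambda(\mu)=\int_0^\mu I_{\lceil u\rceil}\,du.$$

\begin{theorem}
\label{th:general}
Let $R_1R_2=R$ with $0<R_1,R_2<1$. If
\begin{equation}
\label{eq:condition}
1-R_1\le(1-R)\,\Lambda(1/R_2-1),
\end{equation}
then $(R_1,R_2)$ is attainable.
\end{theorem}
\begin{proof}
Choose a fraction $m/k\ge1/R_2-1$ as close to $1/R_2-1$ as we wish, and take
$k+m$ positions and $m$ checks. Each check first meets a position of its own, so
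that $S_c=W$. The other $k$ positions are open. Then $x=1-R(1+m/k)$, and
$0<x\le1-R_1$.

A check which has had a greedy meeting has $\sigma_c<R$. The first $m$ greedy
meetings therefore use each check once, and take the open positions in turn. At
the $t$th of them, $1-y=I_{\lceil t/k\rceil}$.

Consider any greedy meeting, with values $y$ and $\sigma$. If check $c$ was last
used in the $t$th greedy meeting, whose values were $y^{(t)}$ and
$\sigma^{(t)}$, then
$$\sigma_c\ge(1-y^{(t)})\sigma^{(t)}\ge(1-y^{(t)})\sigma.$$
If it has had no greedy meeting, then $\sigma_c=\sigma$. Different checks have
different $t$, and $1-y^{(t)}$ is non-decreasing. Hence
$$\sum_c\sigma_c\ge\sigma\sum_{t=1}^mI_{\lceil t/k\rceil}
=k\sigma\Lambda(m/k)\ge\frac{k\sigma x}{1-R},$$
by \eqref{eq:condition}. Since $\sigma\le R$, equation \eqref{eq:invariant}
gives
$$y-x\ge\frac{\sigma x}{1-R}\ge\frac{\sigma x}{1-\sigma},$$
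that is, $y(1-\sigma)\ge x$. By Theorems~\ref{th:greedy} and~\ref{th:schedule},
$(1-x,k/(k+m))$ is attainable. These pairs tend to $(R_1,R_2)$.
\end{proof}

The main result follows.

\begin{cor}
\label{cor:main}
Let $0<R_1,R_2<1$, and assume one of the following:
\begin{enumerate}
\item $1/R_2$ is an integer;
\item $R_2\le R_1/2$;
\item $1-R_1\le R_1(1-R_2)(1-R_1R_2)$.
\end{enumerate}
Then $(R_1,R_2)$ is attainable on every BMS channel of capacity $R_1R_2$. It is
also attainable, with an all-or-nothing column decoder, on the erasure channel
with $p=1-R_1R_2$.
\end{cor}
\begin{proof}
The first case is Theorem~\ref{th:integer}. The third implies
\eqref{eq:condition}, because $\Lambda(\mu)\ge\mu R$.

In the second case $R_1\ge\rho=\sqrt{2R}$. For a fixed channel,
\eqref{eq:condition} is preserved when $R_1$ increases, so we may take
$R_1=\rho$ and $\mu=1/R_2-1=2/\rho-1$. We have
$$\Lambda(\mu)=\sum_{0\le l<\mu}(\mu-l)(I_{l+1}-I_l).$$
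Theorem~\ref{th:combine} gives $I_l\le lR$, and then
$I_{l+1}-I_l\ge R(1-\frac32lR)$. The weights $\mu-l$ have sum at least
$\mu(\mu+1)/2$, and the mean of $l$ under them is at most
$(\lceil\mu\rceil-1)/3\le\mu/3$. Thus
$\Lambda(\mu)\ge\frac12R\mu(\mu+1)(1-\frac12\mu R)$, and
\begin{align*}
(1-R)\Lambda(\mu)&\ge\Bigl(1-\frac{\rho^2}2\Bigr)\Bigl(1-\frac\rho2\Bigr)
\Bigl(1-\frac\rho2+\frac{\rho^2}4\Bigr)\\
&=1-\rho+\frac{3\rho^3}8-\frac{\rho^4}4+\frac{\rho^5}{16}\ge1-\rho.
\qedhere
\end{align*}
\end{proof}

For a given capacity $R$, the third case is the non-empty interval
$(1+R-R^2)/(2-R)\le R_1<1$. We also note that our error bounds hold for every
codeword. We may thus intersect each constituent code with a code of rate
$1-\delta$ and linear minimum distance. Both constituents are then good codes,
as in the linear error correction case of \cite{SSV05}.

\section{The All-or-Nothing Case}
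\label{sec:aon}

We now keep to the erasure channel and an all-or-nothing column decoder, and ask
for the best linear row code and row decoder. Write $\alpha_i=1-R_i$. The last
few symbols of a parity check to be decoded receive more help than their columns
need, and this help is lost. The next theorem shows that no linear code avoids
such a loss.

\begin{theorem}
\label{th:pivot}
Let $h_1,\dots,h_n$ be vectors of rank $m$ over any field. Let $E$ contain each
index independently with probability $p$, and let
$$v_s=\pr\bigl[h_s\notin\spn\{h_l:l\in E,\ l<s\}\bigr].$$
If $v_s\ge v\ge0$ for all $s$, then for every integer $j\ge0$,
$$(n-jm)\,pv\le m(1-p)^j.$$
\end{theorem}
\begin{proof}
Call $s\in A$ a {\em pivot} of $A$ if $h_s\notin\spn\{h_l:l\in A,\ l<s\}$. The
number of pivots of a set is its rank. Fix a set $B$, and let $B'$ be its set of
pivots, so $|B'|\le m$.

The set $E\cup B$ has at least as many pivots as $E$, and each of its pivots
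outside $B$ is a pivot of $E$. Hence inside $B$ it has at least as many pivots
as $E$ does. A pivot $s\in B$ of $E\cup B$ lies in $B'$, and satisfies
$h_s\notin\spn\{h_l:l\in E,\ l<s\}$. Taking expectations,
\begin{equation}
\label{eq:pivot}
p\sum_{s\in B}v_s\le\sum_{s\in B'}v_s.
\end{equation}
Let $V_j$ be the sum of the $v_s$ with the $jm$ largest omitted. Applying
\eqref{eq:pivot} to the indices in this sum gives $pV_j\le V_j-V_{j+1}$, and
also $pV_0\le m$. Therefore $(n-jm)v\le V_j\le(1-p)^jm/p$.
\end{proof}

\begin{defn}
For an integer $j$ with $1\le j<1/\alpha_2$, let $\theta_j$ be the unique root
$p\in(\alpha_1,1)$ of
$$(p-\alpha_1)(1-j\alpha_2)=\alpha_2(1-p)^j.$$
Let $\theta=\min_j\theta_j$.
\end{defn}

Note that $\theta_1=1-R_1R_2$ is the Shannon limit.

\begin{theorem}
\label{th:converse}
If $p>\theta$, then $(R_1,R_2)$ is not attainable with an all-or-nothing column
decoder, over any field. Indeed, for some $\delta>0$, codes with rates at least
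$R_1-\delta$ and $R_2-\delta$ almost always fail, for any number of rounds.
\end{theorem}
\begin{proof}
Let $p>\theta_j$. Choose $\delta>0$ so that $x=\alpha_1+2\delta<p$ and
\begin{equation}
\label{eq:strict}
(p-x)\bigl(1-j(\alpha_2+\delta)\bigr)>(\alpha_2+\delta)(1-p)^j.
\end{equation}
Let $h_1,\dots,h_n$ be the columns of a parity-check matrix of the row code, and
let $E$ be the set of erasures in a row. For a set $U$, let $Z(U)$ be the union
of the supports of the row codewords supported in $U\cap E$.

Suppose every non-empty $U$ has an element $s$ with $\pr[s\in Z(U)]\le x$.
Removing such elements one at a time, and numbering them in reverse, we get
$$p(1-v_s)=\pr[s\in Z(\{1,\dots,s\})]\le x$$
for all $s$. Theorem~\ref{th:pivot} with $pv=p-x$ then contradicts
\eqref{eq:strict}.

Hence there is a non-empty $U$ with $\pr[s\in Z(U)]>x$ for all $s\in U$. In each
row, mark the cells of its set $Z(U)$. The rows are independent, so by the
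Chernoff bound, almost always every column in $U$ has more than
$(\alpha_1+\delta)n$ marked cells. By the Singleton bound this is more than the
column decoder corrects. As long as all the marked cells are erased, the row
code does not determine any of them either. So no marked cell is ever recovered.
\end{proof}

\begin{theorem}
\label{th:exact}
Assume that
\begin{equation}
\label{eq:range}
(1-\theta)^{\lceil1/\alpha_2\rceil-1}\ge\theta.
\end{equation}
Then $(R_1,R_2)$ is attainable with an all-or-nothing column decoder if and only
if $p\le\theta$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:converse} and monotonicity, it is enough to treat $p=\theta$.
Put
$$v=1-\frac{\alpha_1}p,\qquad f(j)=j+\frac{(1-p)^j}{p-\alpha_1}.$$
The definition of $\theta$ says that $\min_{j\ge1}f(j)=1/\alpha_2$. Since
$f(j+1)-f(j)=1-(1-p)^j/v$, the minimum is attained at the least $J$ for which
$\sigma_0=(1-p)^J\le v$. Thus $1/\alpha_2=J+\kappa$, where
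$\kappa=\sigma_0/(pv)\le1/p$.

Choose a fraction $k/m\le\kappa$ close to $\kappa$, and take $Jm+k$ positions
and $m$ checks. Each check first meets $J$ positions of its own. These end with
erasure probabilities $p(1-(1-p)^l)<\alpha_1$, $0\le l<J$, and leave
$\sigma_c=\sigma_0$. The other $k$ positions are open. Then $x=p-\sigma_0m/k$,
and $0<x\le\alpha_1$.

The first $k$ greedy meetings use untouched positions, and satisfy
$y(1-\sigma)\ge p(1-v)\ge x$. They take the checks in turn, so by
\eqref{eq:range} each of them has
$$\sigma\ge\sigma_0(1-p)^{\lceil\kappa\rceil-1}\ge p.$$
At all later meetings, therefore, $y\le p(1-p)$. As in the proof of
Theorem~\ref{th:general}, every check has $\sigma_c\ge(1-p)\sigma$. By
\eqref{eq:invariant} and $m/k\ge p$,
$$y-x\ge\frac mk(1-p)\sigma\ge p(1-p)\sigma\ge y\sigma.$$
Theorems~\ref{th:greedy} and~\ref{th:schedule} now apply, and the row rate
$1-1/(J+k/m)$ tends to $R_2$.
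\end{proof}

\begin{cor}
\label{cor:aon}
Assume an all-or-nothing column decoder.
\begin{enumerate}
\item
If $15/16\le R_2\le R_1$, then $(R_1,R_2)$ is attainable if and only if
$p\le\theta$.
\item
If $R_2\ge5/6$, then $(R_1,R_2)$ is attainable at $p=1-R_1R_2$ if and only if
$\alpha_1\le(\alpha_2/R_2)^2$. This inequality is necessary for every $R_2$.
\end{enumerate}
\end{cor}
\begin{proof}
In the first case $1-\theta\ge R_2^2$. The left side of \eqref{eq:range} is then
at least $R_2^{2/\alpha_2}\ge(15/16)^{32}>1/8$, while $\theta\le31/256$.

For the second, take $p=\theta_1$ in the definition of $f$. As $f$ is convex,
$\theta=\theta_1$ if and only if $f(2)\ge f(1)$. This is equivalent to each of
$\alpha_1\le p^2$, $p\le\alpha_2/R_2$, and $\alpha_1\le(\alpha_2/R_2)^2$. When
it holds and $R_2\ge5/6$, we have $p\le1/5$ and $1/\alpha_2\le1+1/p$. The left
side of \eqref{eq:range} is then at least $(4/5)^6>p$.
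\end{proof}

If $\alpha_1=\alpha_2=\alpha\to0$, then in the proof of Theorem~\ref{th:exact},
$Jp-\ln(1/v)\to0$ and $\kappa p\to1$. Hence $\theta/\alpha$ tends to the root
$u\approx1.806$ of $u=1+\ln(u/(u-1))$. Table~\ref{tab:erasure} compares some
thresholds.

\begin{table}[h]
\caption{Erasure thresholds for equal rates, with an MDS column code and an
all-or-nothing column decoder}
\label{tab:erasure}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$R_1=R_2$ & MDS rows \cite{SSV05} & Best row code & Shannon limit\\
\hline\hline
$1/3$ & $2/3$ & $8/9$ & $8/9$\\
\hline
$1/2$ & $1/2$ & $3/4$ & $3/4$\\
\hline
$15/16$ & $0.0625$ & $0.1112$ & $0.1211$\\
\hline
$1-\alpha\to1$ & $\alpha$ & $\approx1.806\alpha$ & $\sim2\alpha$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{The High Rate Case}
\label{sec:high}

We now remove the loss of the previous section, to first order, by taking both
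constituent codes to be spatially coupled. All the cells of a row have the same
pattern of column checks, so the resulting recursion is not the scalar one of
\cite{YJNP14}. We analyze it first.

Fix integers $d_1,d_2,w\ge1$ and a number $\lambda>0$, and let $d=d_1+d_2$. Let
$a$ and $b$ be independent and uniform in $\{0,\dots,w-1\}^{d_1}$ and
$\{0,\dots,w-1\}^{d_2}$. Let $\chi_s$ be the indicator of $s\ge0$. For
$t\in\mathbb{Z}$ consider the equations
\begin{equation}
\label{eq:de}
\begin{aligned}
F_t(a)&=1-e^{-\lambda E_b[\chi_s\prod_{i\ge1}G_{s+a_i}(b)
\prod_{i\ge2}F_{s+b_i}(a)]},\\
G_t(b)&=1-e^{-\lambda E_a[\chi_s\prod_{i\ge2}G_{s+a_i}(b)
\prod_{i\ge1}F_{s+b_i}(a)]},
\end{aligned}
\end{equation}
where $s=t-b_1$ in the first line and $s=t-a_1$ in the second. The right sides
define a monotone map. Its iterates, started from $F=G=1$, decrease to the
largest solution, and this solution dominates every pair which the map does not
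decrease. By induction, it is non-decreasing in $t$, zero for $t<0$, and
symmetric in the entries of $a$ and of $b$.

\begin{theorem}
\label{th:de}
If $\lambda<d-1$, the largest solution satisfies
$$\lim_{w\to\infty}\ \sup_s\
E\Bigl[\prod_iG_{s+a_i}(b)\prod_iF_{s+b_i}(a)\Bigr]=0.$$
\end{theorem}
\begin{proof}
We use the function
$$\psi(u)=\sum_{k\ge2}\frac{u^k}{k(k-1)},\qquad\psi'(u)=-\ln(1-u).$$
We first show that $F$ and $G$ have uniformly small increments. Put
$f_t(a)=F_{t-a_1}(a)$, $g_t(b)=G_{t-b_1}(b)$, and, with $s=t-a_1-b_1$,
$$K_t(a,b)=\chi_s\prod_{i\ge2}G_{s+a_i}(b)\prod_{i\ge2}F_{s+b_i}(a).$$
By \eqref{eq:de}, the pair $(f_t,g_t)$ solves
\begin{equation}
\label{eq:grid}
\psi'(f)=\lambda E_b[K_tg],\qquad\psi'(g)=\lambda E_a[K_tf].
\end{equation}
It is the largest solution. Indeed, given another one, raise the corresponding
entries of $(F,G)$ to the maximum of the two. The map \eqref{eq:de} does not
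decrease the resulting pair, so no entry was raised.

On pairs of $[0,1]$-valued functions, define
$$\Phi_t(f,g)=\lambda E[K_tfg]-E[\psi(f)]-E[\psi(g)].$$
The function $\Phi_t+E[f^4+g^4]/12$ is concave in the variables $f^2$ and $g^2$,
and so is $\Phi_t$. Any maximizer of $\Phi_t$ solves \eqref{eq:grid}, so it
vanishes wherever $(f_t,g_t)$ does. The pair $(f_t,g_t)$ is stationary in its
non-zero coordinates, and is therefore itself a maximizer.

Each of the $d-1$ factors of $K_t$ is a term of a non-decreasing sequence in
$[0,1]$. Given the argument of the factor, its index takes any one value with
probability at most $1/w$. Hence $E[K_{t+1}-K_t]\le d/w$, and
$\Phi_t\le\Phi_{t+1}\le\Phi_t+\lambda d/w$. It follows that $(f_{t+1},g_{t+1})$
is within $\lambda d/w$ of maximizing $\Phi_t$. By strong concavity,
$$E[(f_{t+1}^2-f_t^2)^2]+E[(g_{t+1}^2-g_t^2)^2]\le12\lambda d/w.$$
Thus $E[f_{t+1}-f_t]$ and $E[g_{t+1}-g_t]$ are at most $(12\lambda d/w)^{1/4}$,
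for every $t$.

Now fix $a$ in the first line of \eqref{eq:de}. There
$G_{s+a_i}(b)=g_{t+a_i}(b)$, and each of the other factors has mean increment at
most $1/w$. The second line is similar. So every increment $F_{t+1}(a)-F_t(a)$
or $G_{t+1}(b)-G_t(b)$ is at most
$$\zeta=\lambda d\bigl(1/w+(12\lambda d/w)^{1/4}\bigr).$$

Given $a$ and $b$, let $e_1(s),\dots,e_d(s)$ be the sequences $G_{s+a_i}(b)$ and
$F_{s+b_i}(a)$. Let $F_\infty$ and $G_\infty$ be the limits as $t\to\infty$. By
convexity, $\psi(F_\infty)\le\sum_t\psi'(F_t)(F_t-F_{t-1})$, and likewise for
$G$. Substituting \eqref{eq:de}, and using symmetry,
\begin{align*}
&\frac{d_1}\lambda E[\psi(G_\infty)]+\frac{d_2}\lambda E[\psi(F_\infty)]\\
&\qquad\le E\Bigl[\sum_s\sum_{i=1}^d\bigl(e_i(s)-e_i(s-1)\bigr)
\prod_{l\ne i}e_l(s)\Bigr]\\
&\qquad\le E[G_\infty^{d_1}F_\infty^{d_2}]+d^2\zeta.
\end{align*}
For the last step, replace $e_l(s)$ by $e_l(s-1)$ when $l>i$. This costs at most
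$d^2\zeta$, and makes the sum telescope.

Let $M=E[d_1G_\infty^d+d_2F_\infty^d]/d$. The inequality of arithmetic and
geometric means gives $E[G_\infty^{d_1}F_\infty^{d_2}]\le M$. Also
$\psi(u)\ge(1-1/d)u^d$. Hence $(d-1)M/\lambda\le M+d^2\zeta$, and $M\to0$ as
$w\to\infty$. The supremum in the theorem is at most $M$.
\end{proof}

\begin{theorem}
\label{th:high}
Let $\beta_1,\beta_2>0$ with $\beta_1+\beta_2>1$. For all sufficiently small
$p$, the pair $(1-\beta_1p,\,1-\beta_2p)$ is attainable on the erasure channel
with erasure probability $p$.
\end{theorem}
\begin{proof}
Take $\lambda$ large and $d_i=\lceil\beta_i\lambda\rceil-1$, so that
$d_i/\lambda<\beta_i$ and $\lambda<d-1$. Choose $0<\gamma<1$ with
$d_i/\lambda+2\gamma<\beta_i$, and let $\eta=\gamma^2/2$. Choose $w$ so that the
supremum in Theorem~\ref{th:de} is below $\eta$. Then choose $L$ with
$d_iw/(\lambda L)<\gamma$.

To build $C_i$, divide the $n$ positions into $L$ equal blocks, and form $L+w-1$
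groups of $\lfloor d_ipn/(\lambda L)\rfloor$ parity checks. A position in block
$u$ draws $d_i$ independent uniform offsets from $\{0,\dots,w-1\}$. For each
offset $o$, it joins a uniformly chosen check in group $u+o$. Intersect the
resulting code with a Reed--Solomon code of redundancy $\lceil\gamma pn\rceil$.
For large $n$ the rate is at least $1-\beta_ip$.

In the first $2T$ rounds, a parity check with a single erased member recovers
it. To analyze this, start at an erased cell and explore the erased cells within
$T$ steps, where a step passes through a check in the row or in the column of
the current cell. As $n\to\infty$, the relevant parts of the two Tanner graphs
become independent trees. In them, a check in group $z$ has a
Poisson$(\lambda/p)$ number of further members, with independent uniform
offsets. A member joining through offset $o$ lies in block $z-o$, and is deleted
if there is no such block.

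Now let $p\to0$. A check of $C_2$ may be visited from several rows, and a check
of $C_1$ from several columns, but each visit selects the erased members
independently. The number of members with any given offsets is $1+o(1)$ times
its mean, in probability. The visits therefore give asymptotically independent
Poisson$(\lambda)$ samples. The probability that some visit selects a row or
column seen earlier tends to $0$, and otherwise the explored graph is a tree.

In the limiting tree, consider a check of $C_2$ in group $z$, inside a row whose
index has block $u$ and offsets $a$. Let $F$ be the probability that it sends an
erasure. Define $G$ likewise, for a check of $C_1$ inside a column whose index
has block $u$ and offsets $b$. With $t=u+z$, these probabilities obey the
iteration of \eqref{eq:de}. The only change is that $\chi_s$ is replaced by the
smaller indicator that the blocks exist, $s$ being the sum of the two block
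numbers of a cell. By induction they are bounded by the iterates of
\eqref{eq:de}. So for $T$ large, and then $p$ small, the probability that an
erased cell survives $2T$ rounds has an upper limit below $\eta$ as
$n\to\infty$. The neighborhoods of two random cells are asymptotically
independent. By Chebyshev's inequality, almost always at most $\eta pn^2$
erasures remain.

Three rounds of Reed--Solomon decoding remove them. A column round leaves
erasures in at most $\gamma n/2$ columns. For a fixed set of that many columns,
the channel erases more than $\gamma pn$ of their cells in a given row with
probability at most $e^{-\gamma pn/6}$. The probability that this happens in
$\nu$ rows, for some set, is at most $2^nn^\nu e^{-\nu\gamma pn/6}$, which tends
to $0$ for a large constant $\nu$. Hence a row round almost always leaves fewer
than $\nu$ rows with erasures, and a column round corrects these. By averaging,
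some fixed choice of the codes succeeds almost always.
\end{proof}

If $\beta_1+\beta_2\le1$, the product of the two rates exceeds $1-p$. The
condition of Theorem~\ref{th:high} is therefore best possible.

\section{Conclusion}
\label{sec:conclusion}

We have shown that an iterative decoder can make full use of both constituents
of a product code. For the rate pairs of Corollary~\ref{cor:main}, it achieves
the capacity of every BMS channel with a number of rounds that does not depend
on the length. The idleness of the column code observed in \cite{SSV05} thus
comes from having all-or-nothing behavior in both directions. Our row codes are
built for the purpose, and the constants are large, since $L$ must be large
compared with $2^T$ in Theorem~\ref{th:schedule}.

At high equal rates, partial decoding in one direction is not enough. As
Table~\ref{tab:erasure} shows, the best row code then reaches about $90$ percent
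of the Shannon limit for erasures. Partial decoding in both directions recovers
the rest as the rates tend to $1$. It remains open whether a fixed pair such as
$R_1=R_2=15/16$ is attainable at capacity. By Corollary~\ref{cor:aon}, on the
erasure channel neither of its decoders could be all-or-nothing.

\end{document}
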